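\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\title{A short proof of consistency and asymptotic normality for the
price and volume estimator in Barndorff-Nielsen and Shephard models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\asto{\stackrel{a.s.}{\longrightarrow}}
\def\inlawto{\stackrel{\mathcal D}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
Hubalek and Posedel gave an explicit estimator for the seven parameters of a
Barndorff-Nielsen and Shephard model in which variance is proportional to
observed trading volume. We give a short, self-contained proof of their
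result that it is strongly consistent and asymptotically normal, with the
same covariance matrix. A linear change of variables makes the estimating
equations triangular. Their solution recovers the parameter from the
one-step moments whatever the initial law, and this one identity yields
consistency, the linearization of the estimator and the covariance formula.
Where the original result assumes moments of all orders, we use two for
consistency and four for asymptotic normality.
\end{abstract}

\subsubsection*{KEYWORDS:}
Martingale estimating functions, Ornstein-Uhlenbeck stochastic volatility,
trading volume, Fisher consistency, asymptotic normality

\section{Introduction}

The stochastic volatility models of Barndorff-Nielsen and Shephard
\cite{BNS}, or BNS models, let the variance of an asset rise with the
increments of a subordinator and decay exponentially. Hubalek and Posedel
\cite{HP} take the variance to be a multiple of the trading volume, so that
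the state of the model can be observed. They solve seven martingale
estimating equations explicitly and show that the solution is strongly
consistent and asymptotically normal, with covariance matrix
$A^{-1}\Upsilon(A^{-1})^\top$ \cite[Theorems~1 and~2]{HP}.

Their proof takes from the companion paper \cite{HPa} a calculation of
conditional moments of every order, a strong law proved by induction on the
order, and a central limit theorem for the estimating function. Consistency
is checked by inserting the stationary moments into the estimator, and
normality comes from the general theory of \cite{So}. See \cite{HPb,HPc}
for later work in this line. The closest argument to ours is that of
\cite[Section~3.3]{HPa}, for the model with six parameters. It already uses
the smoothness of the explicit solution. It rests on the same moment
calculations, transfers the central limit theorem to the empirical moments
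through an auxiliary matrix, removes boundary terms, and applies the delta
method, which gives the covariance in a different form. One could also use
the theory for ergodic processes in \cite[Section~3]{JS}. There the
invertibility of $A$ is a hypothesis, and the explicit estimator must still
be shown to be the consistent root.

The simplification offered here has two parts. First, we replace the return
by a linear combination of return and volume from which the integrated
volume has disappeared from the drift. All the moment calculations then
reduce to seven short identities, each of which determines one new
parameter. Secondly, we prove these identities for an arbitrary initial
law, and apply them to the empirical law of the observed volumes as well as
to the stationary law. This expresses the estimation error exactly as a
convergent matrix times the estimating function, and the chain rule
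identifies the limit as $A^{-1}$. We never compute the stationary moments
of the returns, a Jacobian or a determinant. No boundary terms arise, and no
general theorem on estimating equations is used.

Several ingredients are borrowed. The formula for the integrated process in
(\ref{rec}) is from \cite{BNS}. Recovering a parameter from population
quantities is Fisher's notion of consistency \cite{Fi}, and differentiating
such an identity is a classical device. Ergodicity, a reparametrization and
the delta method are combined for the Heston model in \cite{BPS}. Unlike
\cite{HP,HPa} we use the ergodic theorem. This adds no hypothesis, since
ergodicity follows from the usual moving average form of an autoregression.

Section~\ref{model} sets up the model and the observations.
Section~\ref{main} solves the estimating equations and proves the two
theorems. Section~\ref{numerical}, which is not needed for the proofs,
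compares two asymptotic variances with the numbers reported in \cite{HP}.

\section{The model}\label{model}
\subsection{The model in continuous time}

Let $W$ be a standard Brownian motion, $Z$ an increasing L\'evy process and
$\tau_0\ge0$ a random variable, all three independent. Put
$Z_\lambda(t)=Z(\lambda t)$. The logarithmic return $X$ and the trading
volume $\tau$ solve
\begin{align}
dX(t)&=(\mu+\beta\tau(t-))\,dt+\sigma\sqrt{\tau(t-)}\,dW(t)
       +\rho\,dZ_\lambda(t), & X(0)&=0,\label{dX}\\
d\tau(t)&=-\lambda\tau(t-)\,dt+dZ_\lambda(t), & \tau(0)&=\tau_0,\label{dtau}
\end{align}
and the law of $\tau_0$ makes $\tau$ strictly stationary. The parameter
$\theta=(\nu,\alpha,\lambda,\mu,\beta,\sigma,\rho)^\top$ ranges over
\[
\Theta=\{\theta\in\mathbb R^7:\nu,\alpha,\lambda,\sigma>0\},
\]
where $(\nu,\alpha)$ indexes the law of $Z$. We write $P_\theta$ and
$E_\theta$ for the corresponding probability and expectation, and omit the
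subscript at the true value $\theta_0$.

\begin{assumption}
$E_\theta[\tau_0^2]<\infty$ for all $\theta\in\Theta$.
\end{assumption}

Put $\zeta=E_\theta[\tau_0]$ and $\eta=\Var_\theta[\tau_0]$. The pair
$(\nu,\alpha)$ serves as a system of coordinates for these two numbers,
that is, $(\nu,\alpha)\mapsto(\zeta,\eta)$ is a diffeomorphism of
$(0,\infty)^2$. It is $(\nu/\alpha,\nu/\alpha^2)$ in the $\Gamma$-OU model
and $(\nu/\alpha,\nu/\alpha^3)$ in the IG-OU model. For a generic family
one may take the identity.

\subsection{Observations in discrete time}

Fix $\Delta>0$ and put $\gamma=e^{-\lambda\Delta}$ and
$\epsilon=(1-\gamma)/\lambda$, so that $0<\epsilon<\Delta$. We observe
$\tau_k=\tau(k\Delta)$ for $0\le k\le n$ and
$X_k=X(k\Delta)-X((k-1)\Delta)$ for $1\le k\le n$. With integrals over
$((k-1)\Delta,k\Delta]$, let
\[
U_k=\int e^{-\lambda(k\Delta-s)}\,dZ_\lambda(s),\qquad
Z_k=\int dZ_\lambda(s),\qquad Y_k=\int\tau(s-)\,ds .
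\]
Given $\tau_0$ and $Z$, the integrals $\int\sqrt{\tau(s-)}\,dW(s)$ over
these intervals are independent with laws $N(0,Y_k)$. Only the law of the
observations matters, so we may write them as $\sqrt{Y_k}\,W_k$, with
$(W_k)$ iid standard normal and independent of $(\tau_0,Z)$. Then
(\ref{dX}) and (\ref{dtau}) give
\begin{equation}\label{rec}
\begin{gathered}
\tau_k=\gamma\tau_{k-1}+U_k,\qquad
\lambda Y_k=Z_k-(\tau_k-\tau_{k-1}),\\
X_k=\mu\Delta+\beta Y_k+\sigma\sqrt{Y_k}\,W_k+\rho Z_k .
\end{gathered}
\end{equation}
The vectors $e_k=(U_k,Z_k,W_k)$ are iid and independent of $\tau_0$, and
$(\tau_k,X_k)$ is a fixed function of $\tau_{k-1}$ and $e_k$.

We use two classical limit theorems.
\begin{itemize}
\item[(E)] If $(e_k)_{k\in\mathbb Z}$ is iid and $h$ is measurable, then
$h(e_k,e_{k-1},\ldots)$ is stationary and ergodic. The averages of an
integrable function of a stationary ergodic sequence converge almost surely
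to its expectation \cite[Chapter~10]{Ka}.
\item[(B)] If $(d_k)_{k\geq1}$ is a stationary ergodic sequence of square
integrable martingale differences in $\mathbb R^q$, then
$n^{-1/2}\sum_{k=1}^n d_k\inlawto N(0,E[d_1d_1^\top])$. This is
\cite{Bi} together with the Cram\'er-Wold device.
\end{itemize}

\begin{proposition}\label{basic}
Under $P_\theta$ the sequence $(\tau_{k-1},\tau_k,X_k)_{k\ge1}$ is
stationary and ergodic. If $\tau_0\in L^p$ for some $p\ge2$, then
$U_1,Z_1,Y_1,X_1\in L^p$.
\end{proposition}

\begin{proof}
The second claim follows from (\ref{rec}) and the inequalities
$0\le\gamma Z_1\le U_1\le\tau_1$ and $0\le\lambda Y_1\le Z_1+\tau_0$.

For the first, extend $(e_k)$ to an iid sequence indexed by $\mathbb Z$.
The series $\tau_0^*=\sum_{j\ge0}\gamma^jU_{-j}$ has finite mean. Since
$\tau_n=\gamma^n\tau_0+\sum_{j=0}^{n-1}\gamma^jU_{n-j}$ tends in law to
$\tau_0^*$, stationarity shows that $\tau_0^*$ has the law of $\tau_0$. We
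may therefore take $\tau_0=\tau_0^*$. Then $(\tau_{k-1},\tau_k,X_k)$ is a
fixed function of $(e_k,e_{k-1},\ldots)$, and (E) applies.
\end{proof}

\section{The estimation procedure and its asymptotic theory}\label{main}
\subsection{The estimating equations and their triangular form}

Let $\pi$ be any law on $[0,\infty)$ with finite second moment, and let
$\upsilon(\pi)\in\mathbb R^2$ consist of its first two moments. Write
$E_\theta^\pi$ for expectation when $\tau_0$ has law $\pi$ and the rest of
the model is unchanged. In particular, $\zeta$ and $\eta$ still denote the
stationary mean and variance. Put
\[
\Xi_k=(\tau_k,\ \tau_k\tau_{k-1},\ \tau_k^2,\ X_k,\ X_k\tau_{k-1},\
X_k\tau_k,\ X_k^2)^\top,
\]
\[
f(\iota,\theta)=E_\theta^{\delta_\iota}[\Xi_1]
=E_\theta[\Xi_1\mid\tau_0=\iota],\qquad
F(\theta,\pi)=E_\theta^\pi[\Xi_1]=\int f(\iota,\theta)\,\pi(d\iota).
\]
The estimator of \cite{HP} is the root of
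\[
G_n(\theta)=\sum_{k=1}^n\big[\Xi_k-f(\tau_{k-1},\theta)\big].
\]
With $\xi_n=\frac1n\sum_{k=1}^n\Xi_k$,
$\pi_n=\frac1n\sum_{k=1}^n\delta_{\tau_{k-1}}$ and
$\upsilon_n=\upsilon(\pi_n)$, we have
\begin{equation}\label{GF}
G_n(\theta)/n=\xi_n-F(\theta,\pi_n).
\end{equation}

The nine entries of $F(\theta,\pi)$ and $\upsilon(\pi)$ are exactly the
first and second moments of $(\tau_0,\tau_1,X_1)$. We compute them in the
coordinates $(\tau_0,U,R)$, where
\begin{equation}\label{UR}
U=\tau_1-\gamma\tau_0,\qquad R=X_1+\frac\beta\lambda(\tau_1-\tau_0).
\end{equation}

\begin{lemma}\label{seven}
Let $\kappa=\rho+\beta/\lambda$, and let $m$ and $c$ denote mean and
covariance under $E_\theta^\pi$. Then
\begin{equation}\label{M}
\begin{aligned}
c(U,\tau_0)&=0, &\qquad c(R,\tau_0)&=0,\\
m(U)&=(1-\gamma)\zeta, & c(R,U)&=2(1-\gamma)\eta\kappa,\\
c(U,U)&=(1-\gamma^2)\eta, & m(R)&=\Delta(\mu+\lambda\zeta\kappa),\\
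&& c(R,R)&=2\lambda\Delta\eta\kappa^2
 +\sigma^2\big(\epsilon\,m(\tau_0)+(\Delta-\epsilon)\zeta\big).
\end{aligned}
\end{equation}
Moreover, $f(\iota,\theta)$ is a polynomial in $\iota$ of degree at most
two, with coefficients smooth in $\theta$.
\end{lemma}

\begin{proof}
By (\ref{rec}),
\begin{equation}\label{key}
U=U_1,\qquad R=\mu\Delta+\kappa Z_1+\sigma\sqrt{Y_1}\,W_1 .
\end{equation}
The pair $(U_1,Z_1)$ is independent of $\tau_0$, and its law does not
depend on $\pi$. Taking mean and variance in $\tau_1=\gamma\tau_0+U_1$ in
the stationary case thus gives the left column.

Let $a$ and $b$ be the mean and variance of $Z_\lambda(1)$, which are
finite by Proposition~\ref{basic}. For bounded deterministic $h$ and
$\tilde h$ on $(0,\Delta]$, the integral $\int h\,dZ_\lambda$ has mean
$a\int h\,ds$, and by the It\^o isometry its covariance with
$\int\tilde h\,dZ_\lambda$ is $b\int h\tilde h\,ds$. So $m(U)=a\epsilon$
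and $c(U,U)=b(1-\gamma^2)/(2\lambda)$, which forces $a=\lambda\zeta$ and
$b=2\lambda\eta$. Hence
\[
m(Z_1)=\lambda\Delta\zeta,\qquad c(Z_1,U)=2(1-\gamma)\eta,\qquad
c(Z_1,Z_1)=2\lambda\Delta\eta .
\]
The term $\sqrt{Y_1}\,W_1$ is centred and uncorrelated with $\tau_0$, $U$
and $Z_1$. Its variance is $m(Y_1)$, which equals
$\epsilon\,m(\tau_0)+(\Delta-\epsilon)\zeta$ by (\ref{rec}). Now
(\ref{key}) gives the right column.

For $\pi=\delta_\iota$, the means and covariances of $(\tau_0,U,R)$ are
therefore affine in $\iota$ with smooth coefficients. By (\ref{UR}) so are
those of $(\tau_0,\tau_1,X_1)$, and the last claim follows.
\end{proof}

Now read any point $(x,y)\in\mathbb R^7\times\mathbb R^2$ as a list of
first and second moments, with $x$ standing for the expectation of $\Xi_1$
and $y$ for that of $(\tau_0,\tau_0^2)$. Such a list is equivalent to a
linear form $m$ and a symmetric bilinear form $c$ on the formal linear
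combinations of $\tau_0,\tau_1,X_1$. For example, $m(X_1)=x^4$ and
$c(\tau_1,\tau_0)=x^2-x^1y^1$, where superscripts denote components. Put
$v=c(\tau_0,\tau_0)$. Solving (\ref{M}) one equation at a time, first down
the left column and then down the right, gives
\begin{equation}\label{sol}
\begin{aligned}
\gamma&=\frac{c(\tau_1,\tau_0)}{v}, &\qquad
\beta&=\frac{c(X_1,\tau_0)}{\epsilon v},\\
\zeta&=\frac{m(U)}{1-\gamma}, &
\kappa&=\frac{c(R,U)}{2(1-\gamma)\eta},\\
\eta&=\frac{c(U,U)}{1-\gamma^2}, &
\mu&=\frac{m(R)}{\Delta}-\lambda\zeta\kappa,\\
&& \sigma^2&=\frac{c(R,R)-2\lambda\Delta\eta\kappa^2}
{\epsilon\,m(\tau_0)+(\Delta-\epsilon)\zeta}.
\end{aligned}
\end{equation}
Here $\lambda=-\Delta^{-1}\log\gamma$, $\epsilon$, $U$, $R$ and
$\rho=\kappa-\beta/\lambda$ are formed from the values already found.

Let $O$ be the set of $(x,y)$ at which, successively, $m(\tau_0)>0$, $v>0$,
$0<\gamma<1$, $\zeta>0$, $\eta>0$ and $\sigma^2>0$. Each denominator in
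(\ref{sol}) is positive by the preceding inequalities. Thus $O$ is open,
and (\ref{sol}) defines a smooth map $g:O\to\Theta$.

\begin{proposition}\label{inverse}
Suppose that $\pi$ is not a point mass. For all $\theta\in\Theta$ and
$x\in\mathbb R^7$, we have $x=F(\theta,\pi)$ if and only if
$(x,\upsilon(\pi))\in O$ and $g(x,\upsilon(\pi))=\theta$. In particular,
\begin{equation}\label{fisher}
g\big(F(\theta,\pi),\upsilon(\pi)\big)=\theta .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\theta$ and $y=\upsilon(\pi)$. Then $y$ prescribes $m(\tau_0)>0$ and
$v>0$, and (\ref{M}) prescribes the other seven values of $m$ and $c$ in
the basis $\tau_0,U,R$. So exactly one $x$ satisfies (\ref{M}), and by
Lemma~\ref{seven} it is $F(\theta,\pi)$. Each equation of (\ref{M}), given
the earlier ones, is equivalent to the equation in the same position in
(\ref{sol}). As $\theta\in\Theta$, those equations say precisely that
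$(x,y)\in O$ and $g(x,y)=\theta$.
\end{proof}

In \cite{HP} the estimator is considered on the event
\[
C_n=\{\xi_n^2-\xi_n^1\upsilon_n^1>0,\ \upsilon_n^2-(\upsilon_n^1)^2>0\},
\]
on which $\pi_n$ is not a point mass. This event contains
$C_n^*=\{(\xi_n,\upsilon_n)\in O\}$. By (\ref{GF}) and
Proposition~\ref{inverse}, $G_n$ has no root in $\Theta$ on
$C_n\setminus C_n^*$, and on $C_n^*$ it has the unique root
\[
\hat\theta_n=g(\xi_n,\upsilon_n).
\]
Outside $C_n^*$ any measurable definition of $\hat\theta_n$ may be used.

\subsection{Consistency and asymptotic normality}

Let $\pi_*$ be the stationary law under $\theta_0$. It is not a point mass,
because $\eta>0$. Put $\xi=F(\theta_0,\pi_*)=E[\Xi_1]$ and
$\upsilon=\upsilon(\pi_*)$.

\begin{theorem}\label{cons}
Almost surely $C_n^*$ occurs for all large $n$, and so $P(C_n)\to1$.
Moreover, $\hat\theta_n\asto\theta_0$.
\end{theorem}

\begin{proof}
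By Proposition~\ref{basic} and (E),
$(\xi_n,\upsilon_n)\asto(\xi,\upsilon)$. By Proposition~\ref{inverse}, the
limit lies in the open set $O$, and the continuous map $g$ sends it to
$\theta_0$.
\end{proof}

\begin{theorem}\label{clt}
Suppose that $E[\tau_0^4]<\infty$, and let
\[
A_{ij}=E\Big[\frac{\partial f^i}{\partial\theta_j}(\tau_0,\theta_0)\Big],
\qquad
\Upsilon_{ij}=E\big[\Cov(\Xi_1^i,\Xi_1^j\mid\tau_0)\big].
\]
Then $A$ is invertible and
\[
\sqrt n\,(\hat\theta_n-\theta_0)\inlawto N(0,T),\qquad
T=A^{-1}\Upsilon(A^{-1})^\top .
\]
\end{theorem}

\begin{proof}
By the last claim of Lemma~\ref{seven}, $F(\cdot,\pi_*)$ is smooth, with
derivative $A$ at $\theta_0$. Differentiating (\ref{fisher}) in $\theta$,
with $\pi=\pi_*$, gives $\partial_xg(\xi,\upsilon)A=I$. Both matrices are
square, so $A$ is invertible and $\partial_xg(\xi,\upsilon)=A^{-1}$.

The vectors $d_k=\Xi_k-f(\tau_{k-1},\theta_0)$ are martingale differences,
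because $e_k$ is independent of $\tau_0,e_1,\ldots,e_{k-1}$. By
Proposition~\ref{basic} with $p=4$ they are stationary, ergodic and square
integrable, and $E[d_1d_1^\top]=\Upsilon$. Thus (E) and (B) give
\begin{equation}\label{Gclt}
G_n(\theta_0)/n\asto0,\qquad G_n(\theta_0)/\sqrt n\inlawto N(0,\Upsilon).
\end{equation}

Put $\tilde\xi_n=F(\theta_0,\pi_n)=\xi_n-G_n(\theta_0)/n$. Almost surely,
both $(\xi_n,\upsilon_n)$ and $(\tilde\xi_n,\upsilon_n)$ tend to
$(\xi,\upsilon)$, so for large $n$ they lie in a fixed ball contained in
$O$. For such $n$ the law $\pi_n$ is not a point mass, and (\ref{fisher})
with $\pi=\pi_n$ gives $g(\tilde\xi_n,\upsilon_n)=\theta_0$. Consequently
\begin{align*}
\sqrt n\,(\hat\theta_n-\theta_0)
&=\sqrt n\,\big[g(\xi_n,\upsilon_n)-g(\tilde\xi_n,\upsilon_n)\big]\\
&=\Big[\int_0^1\partial_xg\big(\tilde\xi_n+s(\xi_n-\tilde\xi_n),
\upsilon_n\big)\,ds\Big]\,\frac{G_n(\theta_0)}{\sqrt n}.
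\end{align*}
By continuity of $\partial_xg$, the matrix in the last line tends almost
surely to $A^{-1}$. Now apply (\ref{Gclt}) and Slutsky's lemma.
\end{proof}

\begin{remark}
The fourth moment is necessary for $T$ to be defined. Indeed,
$\Upsilon_{33}=E[\Var((\gamma\tau_0+U_1)^2\mid\tau_0)]$ is finite only if
$U_1\in L^4$, and then $\tau_0^*=\sum_j\gamma^jU_{-j}\in L^4$.
\end{remark}

\begin{remark}
Expanding $U$ and $R$ in (\ref{sol}) gives the formulas printed in
\cite[Proposition~2]{HP}, with one exception. The root satisfies
\[
(1-\gamma_n^2)\eta_n=\xi_n^3-(\xi_n^1)^2
-\gamma_n^2\big(\upsilon_n^2-(\upsilon_n^1)^2\big),
\]
as in \cite{HPa}, while \cite{HP} prints $(\upsilon_n^1)^2$ in place of
$(\xi_n^1)^2$. Both theorems also hold for the printed version. Near
$(\xi,\upsilon)$ it is given by a smooth map that agrees with $g$ on the
hyperplane $x^1=y^1$. It therefore differs from $\hat\theta_n$ by
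$O(|\xi_n^1-\upsilon_n^1|)$. The difference
$\xi_n^1-\upsilon_n^1=(\tau_n-\tau_0)/n$ tends to zero almost surely and is
$O_P(1/n)$.
\end{remark}

\section{A numerical illustration of the asymptotic covariance}
\label{numerical}

The triangular form also gives entries of $T$ without inverting $A$. We
show this for $\lambda$ and $\beta$, under the hypothesis of
Theorem~\ref{clt}. Let $c_n$ and $v_n$ belong to the point
$(\xi_n,\upsilon_n)$, and form $U$ and $R$ with the true parameter. The
first row of (\ref{sol}) reads
\[
\gamma_n-\gamma=\frac{c_n(U,\tau_0)}{v_n},\qquad
\frac{\beta_n}{\lambda_n}-\frac\beta\lambda
=\frac{c_n(R,\tau_0)}{(1-\gamma_n)v_n}.
\]
Let $u_k$ and $r_k$ be the centred values of $U$ and $R$ in period $k$.
They are martingale differences. By (E) and (B), the two numerators are, up
to $o_P(n^{-1/2})$, the averages of $(\tau_{k-1}-\zeta)u_k$ and
$(\tau_{k-1}-\zeta)r_k$. To the same order, $\lambda_n-\lambda$ and
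$\beta_n-\beta$ are thus the averages of
\[
\ell_k=-\frac{(\tau_{k-1}-\zeta)u_k}{\gamma\Delta\eta}
\qquad\text{and}\qquad
\frac{(\tau_{k-1}-\zeta)r_k}{\epsilon\eta}+\frac\beta\lambda\,\ell_k .
\]
Lemma~\ref{seven} with $\pi=\delta_\iota$ gives the conditional covariances
of $(u_k,r_k)$. With $\chi=E[(\tau_0-\zeta)^3]$ we obtain
\[
T_{33}=\frac{1-\gamma^2}{\gamma^2\Delta^2},\qquad
T_{55}=\frac{2\lambda\Delta\kappa^2}{\epsilon^2}
+\frac{\sigma^2(\Delta\zeta\eta+\epsilon\chi)}{\epsilon^2\eta^2}
-\frac{4\beta\kappa}{\gamma\Delta}+\frac{\beta^2}{\lambda^2}\,T_{33}.
\]
The $\Gamma$-OU example of \cite[Section~4]{HP} has $\chi=2\nu/\alpha^3$,
$\Delta=1/250$, $\nu=6.17$, $\alpha=1.42$, $\lambda=177.95$,
$\beta=-0.015$, $\sigma=0.087$ and $\rho=-0.00056$. These values give
$\sqrt{T_{33}}\approx443.85$ and $\sqrt{T_{55}}\approx2.5536$, which agree
with the figures reported there.

\section{Conclusion}

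Both theorems of \cite{HP} follow from three uses of the identity
(\ref{fisher}). Its value at the stationary law gives consistency. Its value
at the empirical law linearizes the estimator. Its derivative shows that $A$
is invertible and identifies the covariance matrix. The only moment
calculation required is Lemma~\ref{seven}, which stops at order two.

\end{document}
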